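# A Parameter-Shift Approach to the Fenchel-Young Calibration Bound in Inverse Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The calibration bound of Li, Wu and Mao (2025) controls the decision error in noisy inverse optimization by a regularization error and an excess Fenchel-Young (FY) risk. The usual route to such a bound computes the optimal risk in each context and then shows that the model approaches all these optima at once. In this paper, we give a short proof that does neither. We add a large multiple of the true parameter to the candidate parameter and read the bound off the resulting drop in risk. The proof keeps the original constants and allows nonsmooth regularizers and unbounded feasible regions. It uses the linear cost assumption of the original paper, without which we show the bound to be false. A version for arbitrary costs follows as a corollary.

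## 1. Introduction

Inverse optimization infers the objective of a decision maker from the decisions that were taken. When decisions are recorded with noise, a natural measure of success is the mean squared distance between the fitted and the true decisions (Aswani et al. 2018). This decision error is generally nonconvex in the parameter. Li et al. (2025) therefore minimize a Fenchel-Young (FY) risk instead. Their main result, the calibration bound (their Theorem 1), justifies this substitution.

Li et al. obtain the bound by adapting Proposition 3 of Blondel et al. (2022). Their arXiv manuscript does not contain the details, and we know of no later proof. Our point of comparison is therefore the standard FY calibration argument to which they refer. In this setting it has five steps:

1. Replace the noisy decision by its conditional mean.
2. Compute the smallest conditional risk in each context, using the zero-loss property of FY losses.
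3. Bound the loss below by a squared distance.
4. Exchange the infimum with the expectation over contexts.
5. Apply the triangle inequality.

Step 4 is the delicate one. The infimum runs over a single finite-dimensional parameter, so the exchange needs its own argument, and for some models it fails.

In this paper, we remove steps 2 and 4. A lower bound on the excess risk of $\theta$ does not require the optimal risk, only a parameter that does better than $\theta$. We use $\theta+t\theta^\star$, where $\theta^\star$ is the true parameter. This shift does not increase the risk in any context, so the proof comes down to one chain of inequalities and Fatou's lemma. It uses no conjugate duality, subgradients or Bayes predictor. The three remaining steps are elementary, and we prove them too. The whole argument is in Section EC.2.

One point of scope matters. Li et al. adopt costs linear in the parameter in their Section 2.1 (Assumption 3), but do not repeat this assumption in their Theorem 1. We prove the theorem in full under it. Read without it, the theorem is false (Example 2), and Corollary 1 gives a valid form. We also prove their restricted bound (their Theorem 2) after a necessary correction to one quantifier.

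### 1.1. Related Work

**Inverse Optimization.** The noise model and the distance risk come from Aswani et al. (2018). The formulation and the bound studied here are due to Li et al. (2025). Sakaue et al. (2025) treat the unregularized suboptimality loss as an FY loss in the online setting. Lin et al. (2026) prove consistency of FY estimators for discrete choice models.

**Calibration of FY Losses.** FY losses are developed in Blondel et al. (2020). Their calibration is studied by Nowak-Vila et al. (2019), Blondel (2019) and Blondel et al. (2022). We borrow two facts from this literature. The noise decomposition (2) appears in the proof of Blondel (2019, Lemma 1), and the quadratic bound (3) is Blondel et al. (2022, Proposition 3, item 6). Combining (3) with the identity (4) gives a form of a classical inequality for smooth convex functions (Nesterov 2004, Theorem 2.1.5).

**Limits along Rays.** Scaling up a perfect classifier is a familiar way to evaluate the optimal surrogate risk of a restricted class (Long and Servedio 2013, Zhang and Agarwal 2020, Mao et al. 2024). This is the closest earlier idea, and it can be adapted to carry out step 4. Ji and Telgarsky (2018) analyze logistic regression using an offset plus a growing multiple of a separating direction. Our limit argument is the textbook one for penalty methods (Fiacco and McCormick 1968). What we add is to start the ray at the candidate parameter itself, so that no optimal risk has to be evaluated.

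## 2. Problem Formulation

### 2.1. Forward Problem and Decision Error

For a parameter $\theta\in\mathbb R^p$ and a context $u\in\mathbb R^m$, the forward problem is
$$
\operatorname{FOP}(\theta,u):\qquad \max_{x\in\mathcal X(u)} h(\theta;u)^\top x,\qquad \mathcal X(u):=\{x\in\mathbb R^d: g(u,x)\preceq 0\}.
$$
The maps $h$ and $g$ are continuous and $g$ is convex in $x$, so $\mathcal X(u)$ is closed and convex. We write $\mathcal X^\star(\theta;u)$ for the solution set and $x^\star(\theta;u)$ for a measurable choice of solution, which is presumed to exist wherever it appears. The true decision is $\bar x(u):=x^\star(\theta^\star;u)$, where $\theta^\star$ belongs to a parameter space $\Theta\subseteq\mathbb R^p$. All norms are Euclidean.

The following assumptions on the model and on the observed pair $(U,Y)$ are numbered as in Li et al. (2025).

**Assumption 1 (Noisy Decisions).** $Y=\bar x(U)+W$, where $W$ is independent of $U$, $\mathbb E W=0$ and $\mathbb E\|W\|^2<\infty$.

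**Assumption 2 (Almost Sure Uniqueness).** For each $\theta\in\Theta$, the set $\mathcal X^\star(\theta;U)$ is almost surely a singleton.

**Assumption 3 (Linear Cost).** $h(\theta;u)=A(u)\theta$ for a matrix-valued map $A$.

The decision error and the distance risk are
$$
D(\theta,\theta^\star):=\mathbb E\|x^\star(\theta;U)-\bar x(U)\|^2,\qquad R(\theta):=\mathbb E\min_{x\in\mathcal X^\star(\theta;U)}\|Y-x\|^2 .
$$

**Lemma 1.** *Under Assumptions 1 and 2, $D(\theta,\theta^\star)=R(\theta)-R(\theta^\star)$ whenever $\mathcal X^\star(\theta;U)$ is almost surely a singleton, and in particular for all $\theta\in\Theta$.*

This is Lemma 1 of Li et al. and forms the equality part of their theorem. We reprove it in Section EC.1.

### 2.2. Fenchel-Young Loss and Risk

Let $\lambda>0$, and let $\Omega:\mathbb R^d\to\mathbb R$ be $1$-strongly convex, meaning that $\Omega-\frac12\|\cdot\|^2$ is convex. The function
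$$
V_\lambda(\theta;u,x):=h(\theta;u)^\top x-\lambda\Omega(x)
$$
is continuous and strongly concave in $x$. It therefore has a unique maximizer $x_\lambda^\star(\theta;u)$ on $\mathcal X(u)$. The FY loss is
$$
L_\lambda(\theta;u,y):=\max_{x\in\mathcal X(u)}V_\lambda(\theta;u,x)-V_\lambda(\theta;u,y). \tag{1}
$$
Apart from the term $\lambda\Omega(y)$, this is affine in $y$. Under Assumption 1, the conditional risk $R_\lambda(\theta;u):=\mathbb E[L_\lambda(\theta;U,Y)\mid U=u]$ is thus
$$
R_\lambda(\theta;u)=L_\lambda(\theta;u,\bar x(u))+\lambda\big(\mathbb E[\Omega(Y)\mid U=u]-\Omega(\bar x(u))\big). \tag{2}
$$
The first term is nonnegative because $\bar x(u)$ is feasible. The second is nonnegative by Jensen's inequality and does not depend on $\theta$.

The FY risk $R_\lambda(\theta):=\mathbb E R_\lambda(\theta;U)$ is therefore well defined in $[0,\infty]$. In the bounds below we take $R_\lambda(\theta)<\infty$ at the parameter being assessed, since otherwise its excess risk is infinite or undefined.

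## 3. Calibration by a Parameter Shift

In this section, we record two properties of the loss and then state the calibration bound.

### 3.1. Comparing Two Parameters

**Proposition 1 (Properties of the FY Loss).** *Suppose Assumption 1 holds, and fix $\theta$ and $u$ with $R_\lambda(\theta;u)<\infty$.*

*(i)* **Quadratic Growth:** *for every $x\in\mathcal X(u)$,*
$$
L_\lambda(\theta;u,x)\ge\frac\lambda2\|x-x^\star_\lambda(\theta;u)\|^2. \tag{3}
$$

*(ii)* **Risk Difference:** *for every $\theta'$, with $\delta:=h(\theta';u)-h(\theta;u)$,*
$$
R_\lambda(\theta;u)-R_\lambda(\theta';u)=\min_{x\in\mathcal X(u)}\big\{L_\lambda(\theta;u,x)+\delta^\top(\bar x(u)-x)\big\}, \tag{4}
$$
*and the minimum is attained at $x^\star_\lambda(\theta';u)$.*

For a linear cost and $\theta'=\theta+t\theta^\star$, the last term in (4) is $t$ times the suboptimality of $x$ in the true problem. It acts as a penalty that drives the minimizer to $\bar x(u)$ as $t$ grows.

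### 3.2. The Calibration Bound

**Theorem 1 (Calibration Bound; Li et al. 2025).** *Suppose Assumptions 1–3 hold. For every $\lambda>0$ and $\theta\in\mathbb R^p$,*
$$
D(\theta,\theta^\star)\le 2\,\mathbb E\|x^\star_\lambda(\theta;U)-x^\star(\theta;U)\|^2+\frac4\lambda\Big[R_\lambda(\theta)-\inf_{\theta'\in\mathbb R^p}R_\lambda(\theta')\Big]. \tag{5}
$$

The proof uses uniqueness only at $\theta^\star$, and it uses only the competitors $\theta+t\theta^\star$ with $t\in\mathbb N$. The infimum may therefore be restricted to any set containing these points, such as a convex cone containing $\theta$ and $\theta^\star$.

## 4. Extensions

In this section, we drop Assumption 3.

### 4.1. Arbitrary Costs

The risk depends on $\theta$ only through the cost map $u\mapsto h(\theta;u)$, so it is defined for any measurable map from $\mathbb R^m$ to $\mathbb R^d$. Let $R_\lambda^{\rm Bayes}$ be its infimum over all such maps. This is the usual benchmark in structured prediction.

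**Corollary 1 (Arbitrary Costs).** *Under Assumptions 1 and 2 alone, (5) holds with the infimum replaced by $R_\lambda^{\rm Bayes}$.*

Equivalently, for a general cost one adds $\frac4\lambda[\inf_{\theta'}R_\lambda(\theta')-R_\lambda^{\rm Bayes}]$ to the right side of (5).

### 4.2. Restricted Parameter Spaces

**Theorem 2 (Restricted Calibration Bound).** *Suppose Assumptions 1 and 2 hold, and fix $\lambda>0$ and $\theta\in\Theta$. Suppose that for almost every $u$ some $\theta_\lambda^\star(u)\in\Theta$ satisfies $x^\star_\lambda(\theta^\star_\lambda(u);u)=\bar x(u)$.*

*(i) The bound (5) holds with the infimum replaced by $\mathbb E[\inf_{\theta'\in\Theta}R_\lambda(\theta';U)]$.*

*(ii) If $\theta^\star_\lambda(u)$ can be chosen independently of $u$, then (5) holds with the infimum replaced by $\inf_{\theta'\in\Theta}R_\lambda(\theta')$.*

Theorem 2 of Li et al. asserts the conclusion of (ii) while letting $\theta_\lambda^\star$ depend on $u$. Example 3 shows that this is not valid. Their additional lower bound on $\|h\|$ is not needed in either part.

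## 5. Examples

Three examples mark the limits of these results. In each, $\lambda=1$, $\Omega(x)=\frac12\|x\|^2$, $\mathcal X(u)=[-1,1]^d$ and $U$ is uniform on $[-1,1]$. The noise is any $W$ allowed by Assumption 1. The unregularized decision is then the coordinatewise sign of the cost vector, and the regularized decision is the cost vector clipped to the box.

**Example 1 (Sharp Constants).** Let $d=p=1$, $h(\theta;u)=\theta$, $\Theta=\mathbb R\setminus\{0\}$ and $\theta^\star=1$. Take $\theta=-\varepsilon$ with $0<\varepsilon<1$. Then $D(\theta,\theta^\star)=4$, and the expectation in (5) equals $(1-\varepsilon)^2$.

Since $L_\lambda(\theta^\star;u,1)=0$, equation (2) shows that the excess risk is $L_\lambda(\theta;u,1)=(1+\varepsilon)^2/2$. The right side of (5) is therefore $4+4\varepsilon^2$. Letting $\varepsilon\to0$ shows that neither constant can be lowered while the other is kept.

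**Example 2 (Affine Costs).** Let $d=p=1$, $h(\theta;u)=\theta+u$, $\Theta=\mathbb R$ and $\theta^\star=3/4$. Assumptions 1 and 2 hold. The true decision is $-1$ with probability $1/8$ and $+1$ otherwise.

At $\theta=1$ we have $x^\star(1;U)=1$ and $x_\lambda^\star(1;U)=1+\min(U,0)$ almost surely. Both $\bar x(U)$ and $x^\star_\lambda(1;U)$ have mean $3/4$. By (3) and (4), every $\theta'\in\mathbb R$ satisfies
$$
R_\lambda(\theta')-R_\lambda(1)\ge(1-\theta')\,\mathbb E[\bar x(U)-x^\star_\lambda(1;U)]=0 .
$$
So $\theta=1$ has zero excess risk, and the right side of (5) is $2\,\mathbb E[\min(U,0)^2]=1/3$. However, $D(1,\theta^\star)=4/8=1/2$. Hence Theorem 1 fails without Assumption 3.

**Example 3 (Context-Dependent Well-Specification).** Let $d=p=2$ and
$$
h(\theta;u)=(\theta_1+\theta_2u,\ \theta_2),\qquad\Theta=\mathbb R\times\{1\},\qquad\theta^\star=(3/4,1).
$$
Assumptions 1–3 hold, and $\|h(\theta;u)\|\ge1$ on $\Theta$. The parameter $\theta^\star_\lambda(u)=(\bar x_1(u)-u,\,1)$ has regularized decision $\bar x(u)$. Thus every hypothesis of Theorem 2 of Li et al. is met.

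On $\Theta$, the second coordinate of both the regularized and the unregularized decision is $1$, and the first coordinate reproduces Example 2. At $\theta=(1,1)$, the bound with the infimum over $\Theta$ would again give $1/2\le1/3$.

## 6. Conclusion

In this paper, we prove the FY calibration bound by comparing a parameter with its shifts along the true parameter. This comparison replaces both the computation of the optimal conditional risk and the exchange of infimum and expectation. It also shows what linearity is used for: it keeps the shifted cost inside the model. For other costs, the same bound holds against the Bayes risk.

## References

Aswani A, Shen ZJ, Siddiq A (2018) Inverse optimization with noisy data. *Operations Research* 66(3):870–892.

Blondel M (2019) Structured prediction with projection oracles. *NeurIPS*. arXiv:1910.11369.

Blondel M, Llinares-López F, Dadashi R, Hussenot L, Geist M (2022) Learning energy networks with generalized Fenchel-Young losses. *NeurIPS*. arXiv:2205.09589.

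Blondel M, Martins AFT, Niculae V (2020) Learning with Fenchel-Young losses. *Journal of Machine Learning Research* 21. arXiv:1901.02324.

Fiacco AV, McCormick GP (1968) *Nonlinear Programming: Sequential Unconstrained Minimization Techniques* (Wiley).

Ji Z, Telgarsky M (2018) Risk and parameter convergence of logistic regression. arXiv:1803.07300.

Li Z, Wu Y, Mao X (2025) A Fenchel-Young loss approach to data-driven inverse optimization. arXiv:2502.16120.

Lin X, Yin Y, Liu T (2026) Fenchel-Young estimators of perturbed utility models. arXiv:2602.21376.

Long PM, Servedio RA (2013) Consistency versus realizable H-consistency for multiclass classification. *ICML*, PMLR 28(3):801–809.

Mao A, Mohri M, Zhong Y (2024) Top-$k$ classification and cardinality-aware prediction. arXiv:2403.19625.

Nesterov Y (2004) *Introductory Lectures on Convex Optimization* (Kluwer).

Nowak-Vila A, Bach F, Rudi A (2019) A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958.

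Sakaue S, Bao H, Tsuchiya T (2025) Revisiting online learning approach to inverse linear optimization: A Fenchel-Young loss perspective and gap-dependent regret analysis. arXiv:2501.13648.

Zhang M, Agarwal S (2020) Bayes consistency vs. H-consistency: The interplay between surrogate loss functions and the scoring function class. *NeurIPS*.

## EC.1. Supplementary for Section 2

**Proof of Lemma 1.** Expand $\|W+\bar x(U)-x^\star(\theta;U)\|^2$ and condition on $U$. The cross term vanishes, so $R(\theta)=\mathbb E\|W\|^2+D(\theta,\theta^\star)$. In particular $R(\theta^\star)=\mathbb E\|W\|^2<\infty$, and subtracting gives the claim. ∎

## EC.2. Supplementary for Section 3

### EC.2.1. Proof of Proposition 1

Write $V=V_\lambda(\theta;u,\cdot)$, $x_0=x^\star_\lambda(\theta;u)$ and $\bar x=\bar x(u)$, so that $L_\lambda(\theta;u,x)=V(x_0)-V(x)$.

(i) For $0<s<1$, optimality of $x_0$ and strong concavity give
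$$
V(x_0)\ge V\big((1-s)x_0+sx\big)\ge(1-s)V(x_0)+sV(x)+\frac\lambda2s(1-s)\|x-x_0\|^2 .
$$
Rearrange, divide by $s$, and let $s\to0$.

(ii) We have $V_\lambda(\theta';u,x)=V(x)+\delta^\top x$. By (1) and (2), the left side of (4) equals
$$
V(x_0)-V(\bar x)-\max_{x\in\mathcal X(u)}\big\{V(x)-V(\bar x)+\delta^\top(x-\bar x)\big\}.
$$
This is the right side of (4), and the maximum is attained at $x^\star_\lambda(\theta';u)$. ∎

### EC.2.2. Proof of Theorem 1

For almost every $u$, the risk $R_\lambda(\theta;u)$ is finite and $\bar x=\bar x(u)$ is the only solution of $\operatorname{FOP}(\theta^\star,u)$. Fix such a $u$, let $c=h(\theta^\star;u)$, and for $t=0,1,2,\dots$ put
$$
x_t:=x^\star_\lambda(\theta+t\theta^\star;u),\qquad \Delta_t(u):=R_\lambda(\theta;u)-R_\lambda(\theta+t\theta^\star;u).
$$
By linearity, (4) applies with $\delta=tc$. Evaluating its objective at $\bar x$ and at the minimizer $x_t$, and using (3), we get
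$$
L_\lambda(\theta;u,\bar x)\ \ge\ \Delta_t(u)\ \ge\ \frac\lambda2\|x_t-x_0\|^2+t\,c^\top(\bar x-x_t).
$$
The left side does not depend on $t$, and both terms on the right are nonnegative. Hence $(x_t)$ is bounded and $c^\top x_t\to c^\top\bar x$. Since $\mathcal X(u)$ is closed, every cluster point of $(x_t)$ solves $\operatorname{FOP}(\theta^\star,u)$. So $x_t\to\bar x$, and $\liminf_t\Delta_t(u)\ge\frac\lambda2\|\bar x-x_0\|^2$.

Since $0\le\Delta_t(u)\le R_\lambda(\theta;u)$, each $\Delta_t(U)$ is integrable, with mean $R_\lambda(\theta)-R_\lambda(\theta+t\theta^\star)$. Fatou's lemma gives
$$
R_\lambda(\theta)-\inf_{\theta'}R_\lambda(\theta')\ \ge\ \liminf_{t\to\infty}\mathbb E\,\Delta_t(U)\ \ge\ \frac\lambda2\,\mathbb E\|x^\star_\lambda(\theta;U)-\bar x(U)\|^2 .
$$
Finally, $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ yields
$$
D(\theta,\theta^\star)\le2\,\mathbb E\|x^\star(\theta;U)-x^\star_\lambda(\theta;U)\|^2+2\,\mathbb E\|x^\star_\lambda(\theta;U)-\bar x(U)\|^2. \tag{EC.1}
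$$
The last two displays give (5). ∎

## EC.3. Supplementary for Section 4

**Proof of Corollary 1.** Consider the linear model whose matrix $A(u)$ has the two columns $h(\theta;u)$ and $h(\theta^\star;u)$. Apply Theorem 1 to it, with candidate $(1,0)$, true parameter $(0,1)$ and parameter space $\{(0,1)\}$. The candidate has the same decisions and the same risk as $\theta$. The infimum of the risk over $\mathbb R^2$ is at least $R_\lambda^{\rm Bayes}$, which gives the claim. ∎

**Proof of Theorem 2.** Take $\theta'=\theta^\star_\lambda(u)$ in (4). The minimizer is $\bar x(u)$, so by (3), for almost every $u$,
$$
R_\lambda(\theta;u)-R_\lambda(\theta^\star_\lambda(u);u)=L_\lambda(\theta;u,\bar x(u))\ge\frac\lambda2\|x^\star_\lambda(\theta;u)-\bar x(u)\|^2 .
$$
For (i), bound $R_\lambda(\theta^\star_\lambda(u);u)$ below by $\inf_{\theta'\in\Theta}R_\lambda(\theta';u)$, take expectations and apply (EC.1). This infimum is measurable in $u$: the risk is continuous in $\theta'$, being a finite convex function of $h(\theta';u)$, so a countable dense subset of $\Theta$ suffices.

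For (ii), take expectations directly, use $R_\lambda(\theta_\lambda^\star)\ge\inf_{\theta'\in\Theta}R_\lambda(\theta')$ and apply (EC.1). ∎
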